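\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\title{A Sharp Condition for Global Stability of a Delayed HIV Model\\ with Helper-Dependent Immune Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a three-compartment HIV model in which cells are infected at rate $\beta f(x)y$, with $f$ increasing, and CTL effectors proliferate at rate $cg(x)yz$. The function $g$ describes the help given by uninfected $CD4^+$ T cells, and the incubation period has any distribution with finite mean. We prove that the model has a globally asymptotically stable equilibrium for all positive parameter values if and only if $g$ and $f/g$ are nondecreasing. Two reproduction numbers then determine which equilibrium it is, critical cases included. The choice $f(x)=g(x)=x$ gives the complete global dynamics of the delayed model of Rocha, Silva and Torres. In particular, whenever its CTL equilibrium exists, it is exponentially stable and attracts all solutions in which infected cells and CTLs are present, for every delay. This answers their question on the stability of that equilibrium.
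\end{abstract}

\noindent\textbf{Keywords:} HIV modelling; $CD4^+$ T cell help; distributed delay; global stability; Lyapunov functional.

\noindent\textbf{MSC:} 34K20; 34D23; 92D30.

\section{Introduction}

The cells targeted by the human immunodeficiency virus (HIV) are also needed to sustain the cytotoxic T lymphocyte (CTL) response against it \cite{WN}. Culshaw, Ruan and Spiteri \cite{CRS} described this double role by a system for uninfected $CD4^+$ T cells $x$, infected cells $y$ and CTL effectors $z$. Rocha, Silva and Torres \cite{RST} added an incubation period $\tau\ge0$ and obtained
\begin{equation}\label{eq:RST}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta x(t)y(t),\\
\dot y(t)=\beta x(t-\tau)y(t-\tau)-ay(t)-py(t)z(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
Here $\lambda$ is the supply of uninfected cells, $d$, $a$ and $h$ are death rates, and $\beta$, $p$ and $c$ measure infection, killing and CTL proliferation. There are at most three equilibria: the infection-free equilibrium $E_0$, an infected equilibrium $E_1$ without CTLs, and the CTL equilibrium $E_2$. The theorems of \cite{RST} give the local stability of $E_0$ and $E_1$ for every $\tau$, away from the thresholds, and that of $E_2$ for $\tau=0$. The stability of $E_2$ for arbitrary $\tau>0$ is the first open question of that paper. Allali, Harroudi and Torres \cite{AHT} raised the same question for a variant with a free virus compartment. Vaz and Torres \cite{VT} state global results for a discretization of that variant and record its continuous-time problem as open.

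Much more is known when CTL proliferation does not depend on $x$, as in the model of Nowak and Bangham \cite{NB}. Global threshold theorems are then available without delay \cite{PZS}, with bounded distributed delays \cite{Nakata}, and with unbounded delays and nonlinear incidence \cite{SWW,ACR}. Their Lyapunov functionals are sums of one term for each compartment \cite{K04,K07} and, in the delayed case, memory terms \cite{McC}. They rely on a cancellation between killing and CTL proliferation, which the factor $x$ in the last equation of \eqref{eq:RST} destroys. We know of no earlier proof of the global stability of $E_2$ for \eqref{eq:RST}.

We consider a family of three-compartment models that contains both proliferation laws. It has incidence $\beta f(x)y$ with $f$ increasing, proliferation $cg(x)yz$, and an incubation period distributed with finite mean (Section~\ref{sec:model}). We first give a local stability criterion for CTL equilibria that does not depend on the delay (Section~\ref{sec:local}). The main result is that, if $g$ and $f/g$ are nondecreasing, then every solution converges, and two reproduction numbers select a globally asymptotically stable equilibrium (Section~\ref{sec:global}). No inequality between the rates and no bound on the delay are required. We then show that this condition on $f$ and $g$ is necessary for global stability to hold at all parameter values (Section~\ref{sec:sharp}). The consequences for \eqref{eq:RST}, with and without therapy, are given in Section~\ref{sec:RST}, and open questions in Section~\ref{sec:conc}.

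\section{Model with distributed delay and general help function}\label{sec:model}

For positive parameters $\lambda,d,\beta,a,p,c,h$, consider
\begin{equation}\label{eq:model}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta f(x(t))y(t),\\[1mm]
\dot y(t)=\displaystyle\beta\int_{[0,\infty)}f(x(t-s))y(t-s)\,\mu(\dd s)-ay(t)-py(t)z(t),\\[3mm]
\dot z(t)=cg(x(t))y(t)z(t)-hz(t).
\end{cases}
\end{equation}
The following assumptions hold throughout the paper.
\begin{itemize}
\item[(A1)] $f\in C[0,\infty)\cap C^1(0,\infty)$, $f(0)=0$, and $f'>0$ on $(0,\infty)$.
\item[(A2)] $g\in C^1(0,\infty)$ and $g>0$ on $(0,\infty)$.
\item[(A3)] $\mu$ is a Borel probability measure on $[0,\infty)$ with finite mean $\bar\tau$.
\end{itemize}
System \eqref{eq:RST} is the case $f(x)=g(x)=x$ with $\mu$ the unit mass at $\tau$. Gamma distributions, as used in \cite{Mittler}, are also allowed. The condition that we study is
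\begin{equation}\label{eq:C}
0\le\theta(x):=\frac{g'(x)/g(x)}{f'(x)/f(x)}\le1\qquad\text{for all }x>0.
\tag{C}
\end{equation}
Equivalently, $g$ and $f/g$ are nondecreasing. Thus additional uninfected cells never weaken the help, and never increase it by a larger factor than they increase the incidence. We assume \eqref{eq:C} only where we say so.

The initial data are bounded, continuous, nonnegative functions $x$ and $y$ on $(-\infty,0]$ with $x(0)>0$, and a number $z(0)\ge0$. If $\mu$ is supported in $[0,\tau]$, only the values on $[-\tau,0]$ matter. We write
\[
F=\beta f,\qquad n(x)=\lambda-dx,\qquad x_0=\frac{\lambda}{d},\qquad w=F(x)y,\qquad I=\mu*w,
\]
where $(\mu*w)(t)=\int w(t-s)\,\mu(\dd s)$. The first two equations become $\dot x=n(x)-w$ and $\dot y=I-(a+pz)y$.

We call a solution \emph{infected} if $y(t)>0$ for some $t\ge0$. Stability is meant in the sense of Lyapunov, among the above initial data and with the supremum norm. An equilibrium is \emph{globally asymptotically stable} if it is stable and attracts every infected solution with $z(0)>0$.

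\begin{lemma}\label{lem:bounded}
Each initial datum determines a unique solution on $[0,\infty)$. It is nonnegative and bounded, its derivative is bounded, and $\inf_{t\ge0}x(t)>0$. If $y$ or $z$ is positive at some time $t\ge0$, it remains positive.
\end{lemma}

\begin{proof}
While $x>0$, the right-hand side is locally Lipschitz in the supremum norm. The contraction principle therefore gives a unique solution on a maximal interval $[0,t_*)$. We have $z(t)=z(0)\exp\int_0^t(cg(x)y-h)$ and
\[
y(t)=y(0)e^{-\int_0^t(a+pz)}+\int_0^te^{-\int_r^t(a+pz)}I(r)\,\dd r.
\]
For given $x$ and $z$, the latter is a linear Volterra equation for $y$ whose successive approximations are nonnegative. The assertions on the signs of $y$ and $z$ follow, and so does $x\le M:=\max\{x(0),x_0\}$.

By the first equation, the integral of $w$ over a subinterval of $[0,t_*)$ of length at most one is at most $\lambda+M$. Since $w$ is bounded on $(-\infty,0]$, such integrals are bounded by a constant $K$ on all of $(-\infty,t_*)$. By Fubini's theorem the same holds for $I$, so $y\le y(0)+K/(1-e^{-a})$. Hence $w$ and $I$ are bounded. Since $F(0)=0$, we have $\dot x>0$ when $x$ is small, so $\inf x>0$. Finally, with $c_1=c\sup_{0\le t<t_*}g(x(t))$, the function $v=y+pz/c_1$ satisfies $\dot v\le I-\min\{a,h\}v$. Thus $z$ and the derivatives are bounded, and $t_*=\infty$.
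\end{proof}

The only equilibrium with $y=0$ is $E_0=(x_0,0,0)$. At any other equilibrium, $F(x)=a+pz$ and $n(x)=F(x)y>0$. This requires that the basic reproduction number
\[
R_0=\frac{F(x_0)}{a}
\]
exceed one. In that case let $x_1\in(0,x_0)$ solve $F(x_1)=a$, and put
\[
E_1=\Bigl(x_1,\frac{n(x_1)}{a},0\Bigr),\qquad
\Gamma(x)=\frac{cg(x)n(x)}{hF(x)},\qquad R_1=\Gamma(x_1).
\]
The remaining equilibria, which we call \emph{CTL equilibria}, are the points
\[
\Bigl(\bar x,\frac{n(\bar x)}{F(\bar x)},\frac{F(\bar x)-a}{p}\Bigr)
\quad\text{with }x_1<\bar x<x_0\text{ and }\Gamma(\bar x)=1.
\]
Under \eqref{eq:C}, $\Gamma$ decreases strictly on $[x_1,x_0]$ from $R_1$ to $0$. A CTL equilibrium then exists if and only if $R_0>1$ and $R_1>1$. It is unique, and we denote it by $E_2$.

\section{Local stability of CTL equilibria}\label{sec:local}

Let $\bar E=(\bar x,\bar y,\bar z)$ be a CTL equilibrium, and set
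\begin{equation}\label{eq:par}
m=F(\bar x),\qquad b=F'(\bar x)\bar y,\qquad k=ph\bar z,\qquad
\theta=\theta(\bar x),\qquad \ell=d+(1-\theta)b.
\end{equation}
The linearization of \eqref{eq:model} at $\bar E$ is $\dot u=A_1u+A_2\,\mu*u$, where
\[
A_1=\begin{pmatrix}-d-b&-m&0\\0&-m&-p\bar y\\ \theta bh\bar z/(m\bar y)&h\bar z/\bar y&0\end{pmatrix},
\qquad
A_2=\begin{pmatrix}0&0&0\\b&m&0\\0&0&0\end{pmatrix}.
\]
For $\re s\ge0$, let $\hat\mu(s)=\int e^{-sr}\mu(\dd r)$, so that $|\hat\mu(s)|\le1$. The matrix $\Delta(s)=s\,\mathrm{Id}-A_1-\hat\mu(s)A_2$ has determinant
\begin{equation}\label{eq:char}
\chi(s)=s(s+m)(s+d+b)+k(s+\ell)-ms(s+d)\hat\mu(s).
\end{equation}

\begin{theorem}\label{thm:local}
(i) If $\theta\ge0$ and $\ell>0$, then $\chi$ has no zero with $\re s\ge0$. If, in addition, $\mu$ has bounded support, then $\bar E$ is locally exponentially stable.
(ii) If $\chi$ has a zero with $\re s>0$, then $\bar E$ is unstable. This happens, in particular, when $\ell<0$.
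\end{theorem}

\begin{proof}
(i) Suppose that $\chi(s)=0$ and $\re s\ge0$. Then $s\ne0$, since $\chi(0)=k\ell>0$. Note that
\[
\re\frac{s+m}{s+q}=\frac{|s|^2+(m+q)\re s+mq}{|s+q|^2}>0\qquad\text{for every }q>0.
\]
If $\theta\ge1$, then $0<\ell\le d$, and division by $s(s+d)$ gives
\[
s+m+b\,\frac{s+m}{s+d}+\frac kd\Bigl(\frac{\ell}{s}+\frac{d-\ell}{s+d}\Bigr)=m\hat\mu(s).
\]
The left side has real part greater than $m$, while the right side has modulus at most $m$. If $0\le\theta<1$, then $\ell>d$, and division by $s(s+\ell)$ gives
\[
s+m+\theta b\,\frac{s+m}{s+\ell}+\frac ks=m\hat\mu(s)\,\frac{s+d}{s+\ell}.
\]
Now the left side has real part at least $m$, while the right side has modulus less than $m$. Both cases are impossible. The second assertion is the principle of linearized stability: an equilibrium of a $C^1$ retarded equation with bounded delay is locally exponentially stable if all characteristic roots have negative real part \cite[Chapter VII]{DGVW}.

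(ii) Since the delay may be unbounded, we give the usual Lyapunov--Perron argument. For $u=(x,y,z)-\bar E$, system \eqref{eq:model} reads
\begin{equation}\label{eq:nonlin}
\dot u=A_1u+A_2\,\mu*u+N(u),\qquad N(u)=N_1(u)+\mu*N_2(u),
\end{equation}
where $N_1$ and $N_2$ are $C^1$ near $0$ and vanish at $0$ together with their derivatives. Let $\chi(s_0)=0$ with $\re s_0>0$. The linear equation has a nonzero solution $u_0(t)=\re(e^{s_0t}\zeta)$ with $\zeta\in\mathbb C^3$. The zeros of $\chi$ in $\re s>0$ are isolated, so we can choose $\gamma\in(0,\re s_0)$ with no zero on the line $\re s=\gamma$. Then $(1+|\omega|)\,|\Delta(\gamma+i\omega)^{-1}|$ is bounded for $\omega\in\R$.

Let $X$ be the space of functions $v:(-\infty,0]\to\R^3$ with $\|v\|=\|e^{-\gamma t}v\|_{L^2}<\infty$. Extend $v\in X$ by zero. Define $Sv$ by requiring that the Fourier transform of $e^{-\gamma t}Sv$ be $\Delta(\gamma+i\omega)^{-1}$ times that of $e^{-\gamma t}v$. Then $Sv$ is real and solves $\dot u=A_1u+A_2\,\mu*u+v$. By Plancherel's theorem $e^{-\gamma t}Sv\in H^1(\R)$, and for some constant $K$,
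\[
\|Sv\|+\sup_{t\le0}e^{-\gamma t}|Sv(t)|\le K\|v\|.
\]
Convolution with $\mu$ does not increase the norm of $X$. Hence, on functions in $X$ bounded by $\eta$, the Lipschitz constant of $N$ in $X$ tends to zero with $\eta$. For small $\varepsilon>0$, the map $v\mapsto N(\varepsilon u_0+Sv)$ is therefore a contraction of the ball $\|v\|\le\varepsilon$ into itself.

Its fixed point gives a solution $u=\varepsilon u_0+Sv$ of \eqref{eq:nonlin} on $(-\infty,0]$ with $|u(t)|=O(\varepsilon e^{\gamma t})$. If $u\equiv0$, then $v=N(0)=0$ and $u_0\equiv0$, which is false. So $u(t_1)\ne0$ for some $t_1\le0$. The histories of $u$ at times tending to $-\infty$ are arbitrarily small perturbations of $\bar E$ whose solutions reach the fixed distance $|u(t_1)|$. Thus $\bar E$ is unstable.

Finally, if $\ell<0$, then $\chi(0)<0$ and $\chi(s)\to+\infty$ as $s\to+\infty$, so $\chi$ has a positive zero.
\end{proof}

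\begin{remark}
For \eqref{eq:RST} we have $\theta=1$ and $\ell=d$, so no characteristic root at $E_2$ lies on the imaginary axis, whatever the delay. The obstacle reported in \cite[Remark 4]{RST} is that, in an example, the substitution $s=i\omega$ leads to
\[
\omega^6-\tfrac{21}{50}\omega^4+\tfrac{1731}{5000}\omega^2+\tfrac{529}{1000000}=0,
\]
which has imaginary solutions $\omega$. Only real solutions are relevant, and there are none because $(21/50)^2<4\cdot1731/5000$.
\end{remark}

\section{Global asymptotic stability}\label{sec:global}

Put $T(t)=\mu((t,\infty))$, so that $\int_0^\infty T=\bar\tau$. For a continuous function $v$ on $[0,\infty)$, Fubini's theorem gives
\begin{equation}\label{eq:memory}
\int_0^tT(t-r)v(r)\,\dd r=\int_0^t\Bigl(v(r)-\int_{[0,r]}v(r-s)\,\mu(\dd s)\Bigr)\dd r.
\end{equation}
The functionals below are therefore locally absolutely continuous in $t$, and their derivatives are understood almost everywhere. We also use Barbalat's lemma: if a function has a finite limit at $+\infty$ and a uniformly continuous derivative, then that derivative tends to zero. It shows that dissipation in $x$ alone is enough for convergence.

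\begin{lemma}\label{lem:conv}
Let $\bar E=(\bar x,\bar y,\bar z)$ be an equilibrium, and let $D:(0,\infty)\to[0,\infty)$ be continuous and vanish only at $\bar x$. Every solution with $\int_0^\infty D(x(t))\,\dd t<\infty$ converges to $\bar E$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounded}, the solution is Lipschitz and $x$ stays in a compact subset of $(0,\infty)$. So $D(x(t))$ and $\dot x(t)$ are uniformly continuous. Barbalat's lemma gives first $x\to\bar x$ and then $\dot x\to0$. Hence $w\to n(\bar x)=F(\bar x)\bar y$ and $y\to\bar y$. If $\bar y=0$, the third equation gives $z\to0=\bar z$. If $\bar y>0$, note that $I\to F(\bar x)\bar y$ by dominated convergence. Thus $\dot y$ is uniformly continuous and tends to zero. It follows that $a+pz\to F(\bar x)$, that is, $z\to\bar z$.
\end{proof}

\subsection{Global stability of the infection-free equilibrium $E_0$}

This case does not need \eqref{eq:C}, and the standard functional applies (compare \cite{K07,Nakata,SWW}).

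\begin{theorem}\label{thm:E0}
If $R_0\le1$, then $E_0$ is stable and attracts every solution.
\end{theorem}

\begin{proof}
Let $\delta=\sup_{t\le0}w(t)$ and
\[
V_0(t)=\int_{x_0}^{x(t)}\Bigl(1-\frac{F(x_0)}{F(r)}\Bigr)\dd r+y(t)+\int_0^tT(t-r)w(r)\,\dd r.
\]
All three terms are nonnegative. The function $D(x)=d(x-x_0)(1-F(x_0)/F(x))$ is positive for $x\ne x_0$. By \eqref{eq:memory},
\[
\dot V_0=-D(x)+(F(x_0)-a-pz)y+\int_{(t,\infty)}w(t-s)\,\mu(\dd s)\le-D(x)+\delta T(t).
\]
Hence $V_0(t)+\int_0^tD(x)\le V_0(0)+\delta\bar\tau$, and Lemma~\ref{lem:conv} gives convergence. For data close to $E_0$, both $V_0(0)$ and $\delta$ are small, so $x-x_0$ and $y$ stay small. Then $cg(x)y<h$ and $z$ does not increase. This proves stability.
\end{proof}

\subsection{A Lyapunov functional for the infected equilibria}

Our functional is defined only for $x<x_0$. We first check that infected solutions enter this region.

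\begin{lemma}\label{lem:enter}
If $R_0>1$, then every infected solution satisfies $x(t)<x_0$ and $y(t)>0$ for all large $t$.
\end{lemma}

\begin{proof}
Since $\frac{\dd}{\dd t}(x_0-x)\ge-d(x_0-x)$, it suffices to find one time $t\ge0$ with $x(t)<x_0$. Suppose that there is none. Then $\dot x\le-w\le-F(x_0)y$, so $w$ and $y$ are integrable on $[0,\infty)$. As $y$ is Lipschitz, $y\to0$, and hence $z\to0$. Choose $t_0\ge0$ such that $y(t_0)>0$ and $a+pz\le F(x_0)$ on $[t_0,\infty)$. By Fubini's theorem $\int_{t_0}^\infty I\ge\int_{t_0}^\infty w$. Therefore
\[
-y(t_0)=\int_{t_0}^\infty\bigl(I-(a+pz)y\bigr)\dd t\ge\int_{t_0}^\infty\bigl(w-F(x_0)y\bigr)\dd t\ge0,
\]
a contradiction.
\end{proof}

For the rest of this section, assume \eqref{eq:C} and $R_0>1$. Let $\bar E=(\bar x,\bar y,\bar z)$ be $E_1$ if $R_1\le1$, and $E_2$ if $R_1>1$. Put $\bar w=F(\bar x)\bar y$ and $\bar h=cg(\bar x)\bar y$. Then $\bar h=R_1h$ in the first case and $\bar h=h$ in the second. In both cases,
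\begin{equation}\label{eq:equil}
\bar w=n(\bar x)=(a+p\bar z)\bar y,\qquad \bar h\le h,\qquad (h-\bar h)\bar z=0.
\end{equation}

We modify the classical functional in two ways. First, we compare $y$ with the level $Y(x)$ at which the CTL stimulus $cg(x)y$ equals $\bar h$, and not with the constant $\bar y$. Define
\[
Y(x)=\frac{\bar h}{cg(x)},\qquad W(x)=F(x)Y(x),\qquad B(x)=1-\frac{aY(x)+p\bar y\bar z}{W(x)}.
\]
Then $Y(\bar x)=\bar y$ and $W(\bar x)=\bar w$. Condition \eqref{eq:C} says exactly that $Y'\le0\le W'$. By \eqref{eq:equil},
\begin{equation}\label{eq:signs}
W-n=d(x-\bar x)+(W-\bar w),\qquad B=\frac{W-\bar w}{W}+\frac{a(\bar y-Y)}{W}.
\end{equation}
Each of the four summands on the right is nonnegative for $x\ge\bar x$ and nonpositive for $x\le\bar x$. If $B(x)=0$, then $W(x)=\bar w$ and $Y(x)=\bar y$, so $F(x)=F(\bar x)$ and $x=\bar x$. Thus
\begin{equation}\label{eq:Bpos}
(x-\bar x)B(x)>0\qquad\text{for }x\ne\bar x.
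\end{equation}

Second, we give $z$ a weight that depends on $x$, chosen to restore the cancellation of the killing term. Let $A$ be the solution on $(0,\infty)$ of the linear problem
\begin{equation}\label{eq:A}
F(x)A'(x)=cg(x)A(x)-1,\qquad A(\bar x)=\bar A:=\frac1{cg(\bar x)}.
\end{equation}
The function $P=A-1/(cg)$ satisfies $A'=(cg/F)P$, $P'=(cg/F)P+g'/(cg^2)$ and $P(\bar x)=0$. Hence
\[
A'(x)=\frac{g(x)}{F(x)}\int_{\bar x}^x\exp\Bigl(\int_r^x\frac{cg}{F}\Bigr)\frac{g'(r)}{g(r)^2}\,\dd r.
\]
As $g'\ge0$, we have $(x-\bar x)A'(x)\ge0$. Together with \eqref{eq:signs}, this gives
\begin{equation}\label{eq:Asign}
A\ge\bar A,\qquad (n-W)A'\le0.
\end{equation}

Let $H(u,v)=u-v-v\ln(u/v)$ for $u,v>0$, and let $H(u,0)=u$ for $u\ge0$. This is the usual Volterra function, which is nonnegative and vanishes only for $u=v$. For $0<x<x_0$, $y>0$ and $z\ge0$, with $z>0$ if $\bar z>0$, define
\begin{align*}
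L_1&=H(y,Y(x)),\\
L_2&=p\bigl(A(x)-\bar A\bigr)z+p\bar A\,H(z,\bar z),\\
L_3&=\int_{\bar x}^x\Bigl(B(r)+Y'(r)\ln\frac{n(r)}{W(r)}\Bigr)\dd r.
\end{align*}
This region is positively invariant. Along a solution that starts in it, set
\[
V=L_1+L_2+L_3+U,\qquad U(t)=\int_0^tT(t-r)H(w(r),\bar w)\,\dd r.
\]
The term $U$ is McCluskey's memory term \cite{McC}, cut off at time zero so that the initial history is allowed to vanish. By \eqref{eq:signs} and $Y'\le0$, we have $(r-\bar x)Y'(r)\ln(n(r)/W(r))\ge0$. With \eqref{eq:Asign}, this yields
\begin{equation}\label{eq:lower}
V\ge\int_{\bar x}^xB(r)\,\dd r+H(y,Y(x))+p\bar A\,H(z,\bar z),
\end{equation}
where each term on the right is nonnegative.

\begin{lemma}\label{lem:main}
Consider a solution with $x(0)<x_0$ and $y(0)>0$, and with $z(0)>0$ if $\bar z>0$. Let $\delta=\sup_{t\le0}|w(t)-\bar w|$ and $Y_0=Y(x_0)>0$. Then, for almost every $t\ge0$,
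\begin{equation}\label{eq:main}
\dot V\le-d(x-\bar x)B(x)+\delta\,T(t)\Bigl(1+\frac{V}{Y_0}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
All functions of $x$ are evaluated at $x(t)$. Put $\rho=Y/y=W/w$.

\emph{Step 1: the terms $L_1$ and $U$.} Since $\partial_uH=1-v/u$ and $\partial_vH=\ln(v/u)$,
\[
\dot L_1=(1-\rho)I-(a+pz)(y-Y)+Y'\,(n-w)\ln\frac Ww.
\]
By \eqref{eq:memory},
\[
\dot U=H(w,\bar w)-\int_{[0,t]}H(w(t-s),\bar w)\,\mu(\dd s).
\]
Write $v=w(t-s)$. If $s\le t$, then $v>0$ and
\[
(1-\rho)v-H(v,\bar w)=-\bar w\ln\rho-H(\rho v,\bar w)\le-\bar w\ln\rho.
\]
If $s>t$, then $v\ge0$ and $|v-\bar w|\le\delta$, so
\[
(1-\rho)v\le-v\ln\rho\le-\bar w\ln\rho+\delta|\ln\rho|.
\]
We integrate these inequalities against $\mu$ and use the identities
\[
H(w,\bar w)-\bar w\ln\rho=(w-W)+H(W,\bar w),\qquad y-Y=\frac{Y}{W}(w-W).
\]
The result is
\begin{equation}\label{eq:step1}
\begin{split}
\dot L_1+\dot U\le{}&H(W,\bar w)+\Bigl(1-\frac{aY}{W}\Bigr)(w-W)-pz(y-Y)\\
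&+Y'\,(n-w)\ln\frac Ww+\delta T|\ln\rho|.
\end{split}
\end{equation}

\emph{Step 2: the term $L_2$.} Differentiation gives
\[
\dot L_2=pz\bigl[A'\,(n-Fy)+A\,(cgy-h)\bigr]-p\bar A\bar z\,(cgy-h).
\]
By \eqref{eq:A}, the bracket equals $y+nA'-hA$. Multiplying \eqref{eq:A} by $Y$ gives $WA'=\bar hA-Y$. So the bracket equals
\[
(y-Y)+(n-W)A'-(h-\bar h)A,
\]
which is at most $y-Y$ by \eqref{eq:equil} and \eqref{eq:Asign}. For the last term of $\dot L_2$, we use $\bar zh=\bar z\bar h$, $cgy-\bar h=\bar h(w-W)/W$ and $\bar A\bar h=\bar y$. We obtain
\begin{equation}\label{eq:step2}
\dot L_2\le pz(y-Y)-\frac{p\bar y\bar z}{W}(w-W).
\end{equation}

\emph{Step 3: the sum.} We have $\dot L_3=(n-w)B+Y'\,(n-w)\ln(n/W)$. When we add \eqref{eq:step1} and \eqref{eq:step2}, the terms containing $z$ cancel and the coefficient of $w-W$ is $B$. Therefore
\[
\dot V\le H(W,\bar w)+(n-W)B+Y'\,(n-w)\ln\frac nw+\delta T|\ln\rho|.
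\]
The third term is nonpositive, because $Y'\le0$ and $(n-w)\ln(n/w)\ge0$. The inequality $\ln r\ge1-1/r$ and \eqref{eq:signs} give
\[
H(W,\bar w)\le\frac{(W-\bar w)^2}{W}\le(W-\bar w)B.
\]
So the sum of the first two terms is at most $(n-\bar w)B=-d(x-\bar x)B$. Finally, $|\ln r|\le r-\ln r$ for all $r>0$. Taking $r=y/Y$ and using $Y\ge Y_0$ and \eqref{eq:lower}, we get
\[
|\ln\rho|\le1+\frac{H(y,Y)}{Y}\le1+\frac V{Y_0}.
\]
This proves \eqref{eq:main}.
\end{proof}

\subsection{Global stability of the infected equilibrium $E_1$ and the CTL equilibrium $E_2$}

\begin{theorem}\label{thm:global}
Assume \eqref{eq:C} and $R_0>1$.
\begin{itemize}
\item[(i)] If $R_1\le1$, then $E_1$ is stable and attracts every infected solution.
\item[(ii)] If $R_1>1$, then $E_2$ is stable and attracts every infected solution with $z(0)>0$. This convergence is exponential if $\mu$ has bounded support. Infected solutions with $z(0)=0$ converge to $E_1$.
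\end{itemize}
In both cases, solutions that are not infected converge to $E_0$.
\end{theorem}

\begin{proof}
For a solution as in Lemma~\ref{lem:main}, inequalities \eqref{eq:Bpos} and \eqref{eq:main} and Gronwall's lemma give
\begin{equation}\label{eq:gronwall}
Y_0+V(t)\le\bigl(Y_0+V(0)\bigr)e^{\delta\bar\tau/Y_0}\qquad\text{for all }t\ge0.
\end{equation}

All data sufficiently close to $\bar E$ satisfy the hypotheses of Lemma~\ref{lem:main}. As the data tend to $\bar E$, both $\delta$ and $V(0)$ tend to zero, and so does $\sup_{t\ge0}V(t)$ by \eqref{eq:gronwall}. The three terms of \eqref{eq:lower} then show in turn that $x-\bar x$, $y-Y(x)$ and $z-\bar z$ tend to zero uniformly in $t\ge0$. Since $Y(\bar x)=\bar y$, the equilibrium $\bar E$ is stable.

Now take any infected solution, with $z(0)>0$ if $\bar z>0$. By Lemmas~\ref{lem:bounded} and~\ref{lem:enter}, a time translate of it satisfies the hypotheses of Lemma~\ref{lem:main}, with $\delta<\infty$. By \eqref{eq:gronwall}, $V$ is bounded. Since $V\ge0$ and $T$ is integrable, \eqref{eq:main} gives
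\[
\int_0^\infty(x(t)-\bar x)B(x(t))\,\dd t<\infty.
\]
By \eqref{eq:Bpos} and Lemma~\ref{lem:conv}, the solution converges to $\bar E$. At $E_2$ we have $\theta\ge0$ and $\ell\ge d>0$, so Theorem~\ref{thm:local} gives an exponential rate when $\mu$ has bounded support.

If $R_1>1$ and $z(0)=0$, then $z\equiv0$, and the solution also solves \eqref{eq:model} with $h$ replaced by $R_1h$. That system has the same $E_1$ and its second reproduction number equals one, so (i) applies. Finally, if $y\equiv0$ on $[0,\infty)$, then $\dot x=n(x)$ and $\dot z=-hz$, and the solution converges to $E_0$.
\end{proof}

\section{Necessity of the condition on the help function}\label{sec:sharp}

Neither inequality in \eqref{eq:C} can be relaxed, even at one point and for one prescribed delay distribution.

\begin{theorem}\label{thm:sharp}
Fix $f$, $g$ and $\mu$ satisfying (A1)--(A3). The following are equivalent.
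\begin{itemize}
\item[(a)] The functions $g$ and $f/g$ are nondecreasing on $(0,\infty)$.
\item[(b)] For all positive $\lambda,d,\beta,a,p,c,h$, system \eqref{eq:model} has a globally asymptotically stable equilibrium.
\item[(c)] For all positive $\lambda,d,\beta,a,p,c,h$, every CTL equilibrium of \eqref{eq:model} is stable.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:E0} and~\ref{thm:global} show that (a) implies (b). A CTL equilibrium is itself an infected solution with $z(0)>0$. Under (b) it must be the globally asymptotically stable equilibrium, so (b) implies (c).

Suppose that (a) fails, so that $\theta=\theta(\bar x)\notin[0,1]$ for some $\bar x>0$. Fix $b>0$, with $b>1/(\theta-1)$ if $\theta>1$. For $m>0$, define
\[
d=p=1,\qquad a=\bar z=\frac m2,\qquad h=\frac2m,\qquad \beta=\frac m{f(\bar x)},
\]
\[
\bar y=\frac b{\beta f'(\bar x)},\qquad \lambda=\bar x+m\bar y,\qquad c=\frac h{g(\bar x)\bar y}.
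\]
Then $(\bar x,\bar y,\bar z)$ is a CTL equilibrium. The quantities \eqref{eq:par} are the chosen $m$, $b$ and $\theta$, together with $k=1$ and $\ell=1+(1-\theta)b$.

If $\theta>1$, then $\ell<0$, and the equilibrium is unstable by Theorem~\ref{thm:local}. Let $\theta<0$. As $m\to0$, the function \eqref{eq:char} converges locally uniformly in $\re s>0$ to
\[
\chi_0(s)=s^3+(1+b)s^2+s+\ell.
\]
The roots $s_1,s_2,s_3$ of this cubic satisfy
\[
-(s_1+s_2)(s_1+s_3)(s_2+s_3)=(1+b)-\ell=\theta b<0.
\]
If all three had nonpositive real part, the left side would be nonnegative. This is clear for real roots, and for a conjugate pair $s_2,s_3$ the left side equals $-2\re s_2\,|s_1+s_2|^2$. Thus $\chi_0$ has a zero with positive real part. By Hurwitz's theorem, so does $\chi$ for small $m$, and Theorem~\ref{thm:local} again gives instability. Hence (c) fails.
\end{proof}

\begin{remark}
For $f(x)=x$, the power law $g(x)=x^\sigma$ satisfies (a) exactly when $0\le\sigma\le1$. The proliferation laws of \cite{NB} and \cite{CRS} are the two endpoints of this range. For $\varepsilon>0$, saturating help $g(x)=x/(1+\varepsilon x)$ and the mixed law $g(x)=\varepsilon+x$ also satisfy (a). In contrast, saturating incidence $f(x)=x/(1+\varepsilon x)$ with $g(x)=x$ violates (a) for every $\varepsilon>0$. Theorem~\ref{thm:sharp} concerns all parameter values at once. It does not exclude global stability at particular parameter values when (a) fails.
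\end{remark}

\section{The model with time delay $\tau$}\label{sec:RST}

For \eqref{eq:RST}, the reproduction numbers are
\[
R_0=\frac{\beta\lambda}{ad},\qquad R_1=\frac{c(\beta\lambda-ad)}{\beta^2h},
\]
and the infected equilibria are
\[
E_1=\Bigl(\frac a\beta,\frac{\beta\lambda-ad}{\beta a},0\Bigr),\qquad
E_2=\Bigl(\frac{\lambda c-\beta h}{cd},\frac{dh}{\lambda c-\beta h},\frac{\beta(\lambda c-\beta h)-acd}{cdp}\Bigr).
\]

\begin{corollary}\label{cor:RST}
For all positive parameters and every $\tau\ge0$, system \eqref{eq:RST} has the following behaviour.
\begin{itemize}
\item[(i)] If $\beta\lambda\le ad$, then $E_0$ is stable and attracts every solution.
\item[(ii)] If $\beta\lambda>ad$ and $\beta(\lambda c-\beta h)\le acd$, then $E_1$ is stable and attracts every infected solution.
\item[(iii)] If $\beta(\lambda c-\beta h)>acd$, then $E_2$ is locally exponentially stable and attracts every infected solution with $z(0)>0$.
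\end{itemize}
In particular, there is no nonconstant nonnegative periodic solution.
\end{corollary}

\begin{proof}
Here $\theta\equiv1$, so \eqref{eq:C} holds. The inequality in (iii) is equivalent to $c(\beta\lambda-ad)>\beta^2h$, that is, to $R_0>1$ and $R_1>1$. The assertions follow from Theorems~\ref{thm:local}, \ref{thm:E0} and~\ref{thm:global}. Data with $x(0)=0$, which \cite{RST} allows, are covered by a time translation, since then $x(t)>0$ for $t>0$.
\end{proof}

Besides treating $E_2$ for $\tau>0$, this makes the three stability theorems of \cite{RST} global. It also decides both threshold cases and removes the hypothesis $\lambda c>\beta h$ from the result on $E_1$.

\begin{remark}
In the treatment model of \cite[Section 4]{RST}, $\beta$ is replaced by $(1-u(t-\xi))\beta$, where $u(t)\in[0,1]$ is the drug efficacy and $\xi$ is a pharmacological delay. Suppose that $u$ equals a constant $u_*<1$ from some time on, and that $y(0),z(0)>0$. Then Corollary~\ref{cor:RST} eventually applies with $(1-u_*)\beta$ in place of $\beta$. The limit therefore depends neither on the two delays nor on the earlier treatment schedule.

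For example, take the values $\lambda=p=1$, $d=c=h=0.1$, $a=0.2$ and $\beta=0.5$ used in \cite{RST}. The limit is $E_2$ for $u_*<\sqrt{0.92}\approx0.9592$, it is $E_1$ for $\sqrt{0.92}\le u_*<0.96$, and it is $E_0$ for $0.96\le u_*<1$, with the equilibria computed at the reduced infection rate.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), model \eqref{eq:model} has a globally asymptotically stable equilibrium for all positive parameters exactly when $g$ and $f/g$ are nondecreasing. In that case the distribution of the incubation period has no effect on the limit of an infected solution. Model \eqref{eq:RST} satisfies the condition, so the stability question of \cite{RST} has an affirmative and global answer. The two questions of \cite{RST} on optimal control are not addressed here.

Two problems remain open. (i) If $g$ is nondecreasing but $f/g$ is not, unstable CTL equilibria occur. Does every solution still converge to some equilibrium? (ii) Does Theorem~\ref{thm:global} hold when $\mu$ has infinite mean? The location of the characteristic roots in Theorem~\ref{thm:local} does not use the mean, but estimate \eqref{eq:gronwall} does.

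\end{document}
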